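\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}

\title{The Bit Complexity of Approaching Critical Points in Decentralized Nonsmooth Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits agents must exchange to get within distance $\delta$ of an $\eps$-critical point of the average $f$ of their $L$-Lipschitz functions on $\R^n$, when $f(0)-\inf f\le\Delta$ and local computation is free. For Clarke-critical points, we prove that every randomized two-agent protocol needs $(L/(C\eps))^{n-1}$ bits, provided that $n\ge3$, $L\ge C\eps$ and $\Delta\ge C\eps\delta$, where $C$ is an absolute constant. The hard functions are semialgebraic. Moreover, the starting point is already critical for the sum of the local subdifferentials, which is the type of point that compressed subgradient methods are known to reach. In every fixed dimension, a deterministic protocol matches the bound up to logarithmic factors. If the local subgradients may be taken anywhere in a ball of radius $\rho$, the cost becomes polynomial and grows at most linearly in $\kappa=\Delta/(\eps\rho)$. We prove that this exponent is also sharp. For every $\eta>0$, two agents need $\kappa^{1-\eta}$ bits once $\kappa$, $\Delta/(\eps\delta)$, $n/\log^2\kappa$ and $L/(\eps\sqrt{\log\kappa})$ exceed a constant depending on $\eta$.
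\end{abstract}

\section{Introduction}

This paper concerns $d$ agents that occupy the nodes of a connected undirected graph and jointly solve
\begin{equation}\tag{DOP}\label{DOP}
\min_{x\in\R^n}\ f(x):=\frac1d\sum_{i=1}^d f_i(x).
\end{equation}
Only agent $i$ knows $f_i$, which is Lipschitz continuous but need not be convex or differentiable. The motivating example is the training of neural networks with nonsmooth activations. We ask how many bits must cross the edges before the agents can locate a critical point.

Methods such as QDGD \cite{qdgd} and CHOCO-SGD \cite{choco} shorten the messages of decentralized gradient descent by compression. Zhang, Xiao and Liu \cite{zxl} placed them, together with momentum and tracking variants, in one framework called DESC. For definable objectives, they proved that bounded iterates accumulate only at $D_f$-critical points, where $D_f$ is the convex hull of the average of the local conservative fields \cite{bp}. These points can be spurious, because the inclusion $\partial f\subseteq\frac1d\sum_i\partial f_i$ between Clarke subdifferentials can be strict. Their paper asks whether Clarke-critical points can be reached instead. It also examines, by experiment, the trade-off between communication and accuracy.

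Most finite-time results for Lipschitz objectives concern Goldstein stationarity, where subgradients are averaged over a ball of radius $\rho$ \cite{zhang20}. For fixed Lipschitz constant and initial gap, $O(\rho^{-1}\eps^{-3})$ oracle calls suffice \cite{cmo}, and lower bounds appear in \cite{cmo,k26}. Decentralized methods with bounds on the number of rounds are given in \cite{chen,wan}. In contrast, Kornowski and Shamir \cite{ks} showed that getting near a point with a small Clarke subgradient takes exponentially many oracle calls. Their theorem gives no lower bound on communication, since an agent can make any number of local calls between two messages.

Lower bounds on communication go back to \cite{tl}, which treats convex problems. The bounds of \cite{as} count rounds, and those of \cite{huang} concern restricted classes of algorithms with adversarial compressors. Bounds on bits for arbitrary protocols are known for local search on graphs \cite{bdn} and for potential games \cite{br}. To our knowledge, the number of bits needed to approach either the Clarke-critical or the $D_f$-critical points of \eqref{DOP} has not been determined.

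\subsection{Two notions of critical point}

For $\eps>0$ and $\rho\ge0$, let
\[
D^\rho(x):=\frac1d\sum_{i=1}^d\conv\bigcup_{\norm{y-x}\le\rho}\partial f_i(y),
\]
and define the target sets
\[
\ca C_\eps:=\{x:\dist(0,\partial f(x))\le\eps\},\qquad
\ca D_{\eps,\rho}:=\{x:\dist(0,D^\rho(x))\le\eps\}.
\]
The map $D^0$ is the smallest field $D_f$ allowed in \cite{zxl}. We call $\rho$ the \emph{consensus tolerance}. It lets the agents differentiate at slightly different points, as they do in DESC. The set $\ca D_{\eps,\rho}$ contains $\ca C_\eps$ and all $(\rho,\eps)$-Goldstein stationary points of $f$. The task is to output a point within distance $\delta$ of the chosen target, when every $f_i$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.

\subsection{Contributions}

Our lower bounds hold for all randomized interactive protocols, with unlimited local computation.

\begin{itemize}
\item \textbf{The cost of excluding spurious points}

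For $n\ge3$, $L\ge C\eps$ and $\Delta\ge C\eps\delta$, two agents need $(L/(C\eps))^{n-1}$ bits to approach $\ca C_\eps$ (Theorem \ref{thm:clarke}). This is exponential in $n$ at constant accuracy. It holds for semialgebraic functions, even if the agents start at an exact $D_f$-critical point. No compressor or random initialization can therefore upgrade the guarantee of \cite{zxl} to Clarke criticality at polynomial worst-case cost.

\item \textbf{The cost of consensus}

Let $\kappa=\Delta/(\eps\rho)$ and $\eta>0$. Two agents need $\kappa^{1-\eta}$ bits to approach $\ca D_{\eps,\rho}$, provided that $\kappa$ is large, $\delta\lesssim\Delta/\eps$, $n\gtrsim\log^2\kappa$ and $L/\eps\gtrsim\sqrt{\log\kappa}$, with constants depending on $\eta$ (Theorem \ref{thm:tolerance}). The bound also applies to Goldstein stationarity. There it covers a much larger range of $\kappa$ than the oracle lower bound of \cite{cmo}, which requires $L/\eps\gtrsim\sqrt\kappa$.

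\item \textbf{Sharpness}

The exponent $n-1$ of $L/\eps$ and the exponent $1$ of $\kappa$ are optimal. We show this by adapting two known methods into deterministic protocols on any connected graph (Propositions \ref{prop:trap} and \ref{prop:prox}). These protocols are not claimed to be computationally efficient.
\end{itemize}

\subsection{Organization}

Section \ref{sec:pre} fixes the model and recalls two results from communication complexity. Section \ref{sec:upper} gives the protocols. Sections \ref{sec:clarke} and \ref{sec:tolerance} prove the two lower bounds. The last section discusses what remains open, and the Appendix proves a combinatorial lemma.

\section{Preliminary}\label{sec:pre}

\subsection{Notations}

Norms are Euclidean, and $\B(x,r)$ is a closed ball. We write $[N]=\{1,\dots,N\}$, $t_+=\max\{t,0\}$ and
\[
[t]_a^b:=\min\{\max\{t,a\},b\}-a .
\]
This ramp takes values in $[0,b-a]$, has slope $1$ on $(a,b)$, and has slope $0$ outside $[a,b]$. The letters $c,C$ denote positive absolute constants.

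The Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$, where any null set of points may be ignored. We use its standard rules for sums, maxima and $C^1$ changes of coordinates \cite[Chapter 2]{clarke}.

\subsection{Communication model}

\begin{assumpt}\label{asp}
Every $f_i:\R^n\to\R$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. The graph and the positive parameters $L,\Delta,\delta,\eps,\rho$ are public, and $\eps\le L$.
\end{assumpt}

Agent $i$ knows $f_i$ completely. The agents share random coins and send bits along edges. Silence and timing carry no information. The \emph{cost} of a protocol is the worst-case number of bits that cross any one edge. For $d=2$, this is the usual public-coin two-party model.

\begin{defin}
A protocol \emph{$\delta$-approaches} a target set if, on every instance satisfying Assumption \ref{asp}, agent $1$ outputs a point within distance $\delta$ of that set with probability at least $2/3$.
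\end{defin}

In our protocols, all agents output the same point. They communicate only by adding integers along a spanning tree and broadcasting the sum. For integers of magnitude at most $Q\ge1$, one addition costs $O(\log(2dQ))$.

\subsection{Set disjointness and lifting}

Both of the following results refer to public-coin protocols with error $1/3$.

\begin{lem}[Razborov \cite{razborov}]\label{lem:disj}
Let two agents hold sets $A,B\subseteq[4m]$ with $|A|=|B|=m$ and $|A\cap B|\le1$. Deciding whether $A\cap B$ is empty costs $\Omega(m)$ bits.
\end{lem}

\begin{lem}[G\"o\"os, Pitassi and Watson \cite{gpw}]\label{lem:lift}
Let $\Phi$ be a Boolean function on $\{0,1\}^\nu$, possibly partial, with randomized query complexity $Q$. Put $m=\nu^{256}$. For each $e\in[\nu]$, let agent $1$ hold $X_e\in[m]$ and let agent $2$ hold $Y_e:[m]\to\{0,1\}$. Computing $\Phi(Y_1(X_1),\dots,Y_\nu(X_\nu))$ costs $\Omega(Q\log\nu)$ bits.
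\end{lem}

\section{Protocols for the Two Notions}\label{sec:upper}

\subsection{Clarke-critical points}

The first protocol traps a critical point in a shrinking region. Trapping was developed for smooth functions by Bubeck and Mikulincer \cite{bm}, and the invariant below follows Hollender and Zampetakis \cite{hz}.

\begin{prop}\label{prop:trap}
Suppose Assumption \ref{asp} holds and $n\ge2$. Put $K=\lceil\log_2(2+8\Delta/(\eps\delta))\rceil$. A deterministic protocol $\delta$-approaches $\ca C_\eps$ at cost at most
\[
(CKL/\eps)^{n-1}\,K\log(2dKL/\eps).
\]
\end{prop}

\begin{proof}
Let $\gamma=\eps/(26K)$, $\eps_t=\eps/2+13\gamma t$ and $R_t=2^{2-t}\Delta/\eps$. The agents maintain a compact set $\ca K_t$, contained in a ball of radius $R_t$, and a point $x_t\in\ca K_t$ such that
\begin{equation}\label{eq:inv}
f(y)+\eps_t\norm{y-x_t}>f(x_t)\quad\text{for all $y$ on the boundary of $\ca K_t$.}
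\end{equation}
This holds for $x_0=0$ and $\ca K_0=\B(0,R_0)$.

In round $t$, write $R=R_t$. Choose at most $9^n$ centers such that every point of $\ca K_t$ is within $R/4$ of one of them. For each center, intersect $\ca K_t$ with the sphere of radius $R/2$ around it, and take a maximal $(\gamma R/L)$-separated subset of this intersection. Comparing volumes in a spherical shell shows that each subset has at most $2n(1+L/\gamma)^{n-1}$ points. Let $\ca N$ consist of all these points and $x_t$.

For each $y\in\ca N$, agent $i$ rounds $f_i(y)-f_i(x_t)$ up to a multiple of $\gamma R$. The agents average the results and obtain $E(y)$ with
\[
0\le E(y)-f(y)+f(x_t)\le\gamma R,\qquad E(x_t)=0 .
\]
Let $x_{t+1}$ minimize $E(y)+\eps_t\norm{y-x_t}$ over $\ca N$. Choose a center $o$ within $R/4$ of $x_{t+1}$, and set $\ca K_{t+1}=\ca K_t\cap\B(o,R/2)$.

Since $f(x_{t+1})+\eps_t\norm{x_{t+1}-x_t}\le f(x_t)$, the triangle inequality preserves \eqref{eq:inv} on the old boundary. Now let $y\in\ca K_t$ lie on the new sphere. Comparing $y$ with a nearest point of $\ca N$ gives
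\[
f(y)+\eps_t\norm{y-x_{t+1}}\ge f(x_{t+1})-3\gamma R .
\]
As $\norm{y-x_{t+1}}\ge R/4$, replacing $\eps_t$ by $\eps_{t+1}$ restores \eqref{eq:inv}.

After $K$ rounds, $\eps_K=\eps$ and $2R_K\le\delta$. By \eqref{eq:inv}, a minimizer of $f+\eps\norm{\cdot-x_K}$ over $\ca K_K$ is an interior point, so it belongs to $\ca C_\eps$. The agents output $x_K$. They have made at most $K\cdot9^n\cdot2n(1+L/\gamma)^{n-1}$ additions of integers of magnitude $O(L/\gamma)$, which gives the stated cost.
\end{proof}

\subsection{Critical points with consensus tolerance}

The second protocol is a quantized form of proximal averaging \cite{yu}.

\begin{prop}\label{prop:prox}
Suppose Assumption \ref{asp} holds, and put $\kappa=\Delta/(\eps\rho)$. A deterministic protocol finds a point of $\ca D_{\eps,\rho}$ at cost
\[
O\Big(n\,\frac L\eps\Big(\kappa+\frac L\eps\Big)\log\frac{2ndL}{\eps}\Big).
\]
\end{prop}

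\begin{proof}
Let $\lambda=\rho/L$ and $E_i(x)=\min_y\{f_i(y)+\norm{y-x}^2/(2\lambda)\}$. For a minimizer $y_i$, the vector $v_i=(x-y_i)/\lambda$ belongs to $\partial f_i(y_i)$. Hence $\norm{v_i}\le L$ and $\norm{x-y_i}\le\rho$, so $v:=\frac1d\sum_iv_i\in D^\rho(x)$. Put $E=\frac1d\sum_iE_i$. Using $y_i$ as a candidate at another point $x'$ gives
\[
E(x')\le E(x)+\inner{v,x'-x}+\norm{x'-x}^2/(2\lambda).
\]
Also $f-\rho L/2\le E\le f$.

Start at $x=0$. In each step, the agents round the coordinates of the $v_i$ to multiples of $\eps/(2\sqrt n)$ and average them. This yields $\tilde v$ with $\norm{\tilde v-v}\le\eps/4$. If $\norm{\tilde v}\le3\eps/4$, they output $x$, which lies in $\ca D_{\eps,\rho}$. Otherwise they replace $x$ by $x-\lambda\tilde v$, and $E$ decreases by at least
\[
\tfrac\lambda2\big(\norm v^2-\norm{\tilde v-v}^2\big)\ge\tfrac{3}{32}\lambda\eps^2 .
\]
So there are $O((\Delta+\rho L)/(\lambda\eps^2))$ steps, each consisting of $n$ additions.
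\end{proof}

\section{Lower Bound for Clarke-critical Points}\label{sec:clarke}

We build a shallow basin with many possible exit channels. Agent $2$ digs the channels indexed by a set $B$, and agent $1$ fills those outside a set $A$. Only a channel in $A\cap B$ stays open. The idea of draining a cone through a hidden channel is due to Kornowski and Shamir \cite{ks}.

The difficulty is that the bottom of the basin must drain into the open channel, although neither agent knows which one it is. We resolve this by letting agent $1$ encode $A$ in the position of the bottom. Agent $2$ prepares a drain at every possible position, and agent $1$ neutralizes all the unused branches.

\subsection{A family of tubes}

Let $n\ge3$, write $z=(x,h)\in\R^{n-1}\times\R$, and let $e_1,e_2$ be the first two basis vectors of $\R^{n-1}$. Fix $s>0$ such that $1/s$ is an integer. A maximal $s$-separated subset $U$ of the unit ball of $e_2^\perp\subseteq\R^{n-1}$ has at least $s^{-(n-2)}$ points. Consider the two groups of vectors
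\[
U^\pm:=\{u\pm(1+ks)e_2:\ u\in U,\ k=0,\dots,1/s-1\}.
\]
Each has $N_0\ge s^{-(n-1)}$ elements. List $\{0\}\cup U^+\cup U^-$ as $u_1=0,u_2,\dots,u_N$, and note that $\norm{u_i}\le\sqrt5$. Put
\[
h_t=100^{-t}\quad(t\in[N]),\qquad \ell=h_N/1000,\qquad\omega=s/20,\qquad w(h)=\omega(\min\{h,1\}-\ell).
\]
Fix a piecewise quadratic $C^1$ function $\varphi:\R\to[0,1]$ with $|\varphi'|\le2$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $S\subseteq[N]$ and $i\in S$, define
\begin{align*}
o_S(h)&=\sum_{t\in S}h_t\Big(4\varphi(h/h_t)e_1+\frac s2e_2\Big),&
\gamma_{S,i}(h)&=hu_i+o_S(h),\\
T_{S,i}(x,h)&=\big(w(h)-\norm{x-\gamma_{S,i}(h)}\big)_+,&
\ca T_{S,i}&=\{(x,h):\norm{x-\gamma_{S,i}(h)}\le w(h)\}.
\end{align*}
The closed \emph{tube} $\ca T_{S,i}$ lies in $\{h\ge\ell\}$. At each height, at most one term of $o_S$ has nonzero derivative. Hence $\norm{\gamma_{S,i}'}\le8+\sqrt5$, and $T_{S,i}$ is $11$-Lipschitz. For $h\le h_N$, we have $o_S(h)=y_S:=o_S(0)$. These points satisfy
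\begin{equation}\label{eq:leaves}
\norm{y_S}\le0.05,\qquad\norm{y_S-y_{S'}}\ge3h_N=3000\ell\quad(S\ne S').
\end{equation}

\begin{lem}\label{lem:tubes}
If $(S,i)\ne(S',i')$ and the tubes $\ca T_{S,i}$ and $\ca T_{S',i'}$ meet at height $h$, then $i=i'$, $h>h_N$, and $\gamma_{S,i}-\gamma_{S',i}$ is constant near $h$.
\end{lem}

\begin{proof}
The vector $q=h(u_i-u_{i'})+o_S(h)-o_{S'}(h)$ has norm at most $2w(h)\le sh/10$. Since the $u_i$ are $s$-separated, this excludes $S=S'$. Let $t$ be the first index at which $S$ and $S'$ differ. We use $\sum_{t'>t}h_{t'}\le h_t/99$.

If $h\le h_t$, then $|\inner{q,e_1}|\ge4h_t(1-1/99)-2h>h$, which is impossible. So $h>h_t$. The $e_2$-component of $o_S-o_{S'}$ has magnitude between $0.49sh_t$ and $0.51sh_t$, while that of $h(u_i-u_{i'})$ is an integer multiple of $sh$. The bound on $q$ forces this multiple to be zero, and then forces $h>4h_t$. Near such a height, $o_S-o_{S'}$ is a constant multiple of $e_2$. It is orthogonal to $u_i-u_{i'}$, so $\norm q\ge h\norm{u_i-u_{i'}}$. Therefore $i=i'$.
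\end{proof}

\subsection{The local functions}

Let agent $1$ hold $A\subseteq[N]$ and agent $2$ hold $B\subseteq[N]$, with $1\in B\setminus A$. For each $S$ that meets $B$, put
\[
j(S)=\min(S\cap B),\qquad z_S=(\gamma_{S,j(S)}(2\ell),\,2\ell).
\]
Define
\[
G(z)=\max\Big\{3\ell,\ |h|+\frac{\norm{x-y_A}}{22}\Big\},\qquad
J(z)=-\frac1{100}\sum_{S:\,S\cap B\ne\emptyset}\big(300\ell-\norm{z-z_S}\big)_+ .
\]
The function $G$ is the basin, and $\ca P=\{G=3\ell\}$ is its flat bottom. The function $J$ tilts each possible bottom toward a channel. By \eqref{eq:leaves}, its terms have disjoint supports. So $J$ is $\frac1{100}$-Lipschitz and $-3\ell\le J\le0$.

With $R_i=\max_{S\ni i}T_{S,i}$, the local functions are
\begin{equation}\label{eq:f12}
f_1=\frac\omega4G+\sum_{i=1}^NR_i-\sum_{i\in A}T_{A,i},\qquad
f_2=\frac\omega4J-\sum_{i\in B}R_i .
\end{equation}
Both are semialgebraic, $f_1$ depends only on $A$, and $f_2$ depends only on $B$. By Lemma \ref{lem:tubes}, each sum in \eqref{eq:f12} equals the maximum of its terms. Hence both functions are $23$-Lipschitz.

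For the rest of this subsection, assume that $A\cap B=\{j\}$. With $\Psi=G+J\ge0$, we have
\begin{equation}\label{eq:F}
F:=f_1+f_2=\frac\omega4\Psi-T_{A,j}+\sum_{i\notin B}M_i,\qquad
M_i:=\begin{cases}R_i-T_{A,i},&i\in A,\\ R_i,&i\notin A.\end{cases}
\end{equation}
Each $M_i$ is nonnegative and vanishes outside the tubes $\ca T_{S,i}$ with $S\ne A$.

\begin{lem}\label{lem:background}
Let $g\in\partial\Psi(z)$, and let $v=(q,1)$ with $\norm q\le11$. Then:
\begin{enumerate}
\item[(1)] $\inner{g,z-z_A}\ge\norm{z-z_A}/100$;
\item[(2)] $\inner{g,v}\le2$;
\item[(3)] $\inner{g,v}\ge1/3$ if $h>0$ and $z\notin\ca P$.
\end{enumerate}
\end{lem}

\begin{proof}
The convex function $G$ is minimal at $z_A\in\ca P$. Its subgradients at $z$ therefore have inner product at least $G(z)-3\ell\ge0$ with $z-z_A$. If $\norm{z-z_A}<300\ell$, then $J$ contributes exactly $\norm{z-z_A}/100$. Otherwise,
\[
G(z)-3\ell\ge\norm{z-z_A}/22-6\ell\ge\norm{z-z_A}/50,
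\]
and $J$ subtracts at most $\norm{z-z_A}/100$. This proves (1).

The contribution of $G$ to $\inner{g,v}$ is at most $3/2$, and it is at least $1/2$ under the conditions of (3). The contribution of $J$ has magnitude at most $0.12$. This proves (2) and (3).
\end{proof}

\begin{prop}\label{prop:location}
If $\dist(0,\partial F(z))<\omega/400$, then $z\in\ca T_{A,j}$ and $h=1$. In particular, $\norm{x-u_j}\le0.1$.
\end{prop}

\begin{proof}
Let $g\in\partial F(z)$, where $z\notin\ca T_{A,j}\cap\{h=1\}$. We show that $\norm g\ge\omega/400$. Every vector $v$ used below has the form required by Lemma \ref{lem:background}, and so has norm at most $12$.

\emph{Case 1: $z\in\ca T_{S,i}$ for some $i\notin B$ and $S\ne A$.} We first note that $z\notin\ca P$. Otherwise $h\le3\ell$, $\norm{x-y_A}\le66\ell$ and $\norm{x-y_S}\le10\ell$, contradicting \eqref{eq:leaves}.

By Lemma \ref{lem:tubes}, $F=\frac\omega4\Psi+M_i$ near $z$, and all tubes through $z$ have locally parallel axes. In the coordinates $(\tilde x,h)=(x-\gamma_{S,i}(h),h)$, the function $M_i$ thus has one of the local forms
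\[
(w(h)-a(\tilde x))_+\qquad\text{or}\qquad(w(h)-a(\tilde x))_+-(w(h)-b(\tilde x))_+\quad\text{with }a\le b .
\]
Both are nondecreasing in $h$. So every element of $\partial M_i(z)$ has nonnegative inner product with $v=(\gamma'_{S,i}(h),1)$. Lemma \ref{lem:background}(3) gives $\inner{g,v}\ge\omega/12$.

If Case 1 does not apply, then $F=\frac\omega4\Psi-\theta_+$ near $z$, where $\theta(x,h)=w(h)-\norm{x-\gamma(h)}$ and $\gamma=\gamma_{A,j}$. Note that $\theta(z_A)>0$. Four cases remain.

\emph{Case 2: $\theta(z)<0$.} Then $z\ne z_A$, and Lemma \ref{lem:background}(1) gives $\norm g\ge\omega/400$.

\emph{Case 3: $\theta(z)>0$.} Here $h\ne1$. Every element of $\partial\theta(z)$ has inner product $w'(h)$ with $v=(\gamma'(h),1)$. Hence $\inner{g,v}\le\omega/2-\omega$ if $h<1$, and $\inner{g,v}\ge\omega/12$ if $h>1$.

In the last two cases $\theta(z)=0$, and we use $\partial(-\theta_+)(z)\subseteq[0,1]\cdot\partial(-\theta)(z)$.

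\emph{Case 4: $\theta(z)=0$ and $h\le3\ell$.} On $\{h<h_N\}$ the curve $\gamma$ is affine, so $-\theta$ is convex there. Since $-\theta(z_A)<-\theta(z)$, its subgradients at $z$ have positive inner product with $z-z_A$. Lemma \ref{lem:background}(1) again gives $\norm g\ge\omega/400$.

\emph{Case 5: $\theta(z)=0$ and $h>3\ell$.} Here $h\ne1$, and $\theta$ is $C^1$ near $z$. Let $\nu=(x-\gamma(h))/w(h)$, which is a unit vector. The derivative of $\theta$ along $v=(\gamma'(h)+w'(h)\nu,1)$ is zero. Lemma \ref{lem:background}(3) gives $\inner{g,v}\ge\omega/12$.

Finally, on $\ca T_{A,j}\cap\{h=1\}$ we have $\norm{x-u_j}\le\omega+\norm{o_A(1)}\le0.1$.
\end{proof}

The next lemma gives a spurious critical point whose position does not depend on the inputs.

\begin{lem}\label{lem:spurious}
The point $z_0=(y_{\{1\}},\ell)$ satisfies $0\in\partial f_1(z_0)+\partial f_2(z_0)$ and $F(z_0)-\inf F\le2\omega$.
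\end{lem}

\begin{proof}
By Lemma \ref{lem:tubes}, the only tube through $z_0$ is $\ca T_{\{1\},1}$. Since $1\in B\setminus A$ and $u_1=0$, near $z_0$ we have
\[
f_1=\tfrac\omega4G+T,\qquad f_2=\tfrac\omega4J-T,\qquad T=\big(\omega(h-\ell)-\norm{x-y_{\{1\}}}\big)_+ .
\]
Both $G$ and $J$ are smooth near $z_0$, and $\partial T(z_0)=\{(\xi,\alpha\omega):\norm\xi\le\alpha\le1\}$. The set $\partial T(z_0)-\partial T(z_0)$ contains every $(\xi,\zeta)$ with $\norm\xi\le1$ and $|\zeta|\le\omega$. In particular, it contains $-\frac\omega4\nabla\Psi(z_0)$, which proves the first claim. The second follows from $F(z_0)\le\omega/4$ and from $F\ge-\omega$, which holds by \eqref{eq:F}.
\end{proof}

\subsection{Main result}

\begin{theo}\label{thm:clarke}
There is an absolute constant $C$ with the following property. Let $d=2$, $n\ge3$, $L\ge C\eps$ and $\Delta\ge C\eps\delta$. Every randomized protocol that $\delta$-approaches $\ca C_\eps$ has cost at least
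\[
\Big(\frac{L}{C\eps}\Big)^{n-1}.
\]
The bound holds even if the protocol only has to succeed on semialgebraic instances with $0\in\partial f_1(0)+\partial f_2(0)$.
\end{theo}

\begin{proof}
Take $1/s=\lfloor L/(10^6\eps)\rfloor$, and rescale \eqref{eq:f12} to
\[
\tilde f_i(z)=\frac{2000\,\eps\delta}{\omega}\,f_i\Big(z_0+\frac z{2\delta}\Big).
\]
These functions are $L$-Lipschitz. Suppose that $A\cap B=\{j\}$. By Lemma \ref{lem:spurious}, their average has initial gap at most $2000\eps\delta\le\Delta$, and $0\in\partial\tilde f_1(0)+\partial\tilde f_2(0)$. The subgradients of the average are $500\eps/\omega$ times those of $F$, so Proposition \ref{prop:location} applies to every point of $\ca C_\eps$. In the original coordinates, a successful output therefore has $x$-component within $0.6$ of $u_j$. The sign of its $e_2$-coordinate tells which of $U^+$ and $U^-$ contains $u_j$.

Now take an instance of Lemma \ref{lem:disj} with $m=\lfloor N_0/4\rfloor$. With public coins, the agents choose one of the two groups uniformly and map $[4m]$ into its indices by a uniformly random injection. In the other group, they place an independent, uniformly random pair of disjoint $m$-sets. Agent $2$ adds the index $1$. They run the protocol on the resulting functions, stopping it if it exceeds its cost. Agent $1$ then sends one bit, which says whether the output points to the chosen group.

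If the sets intersect, this happens with probability at least $2/3$. If they are disjoint, the constructed pair $(A,B)$ is independent of the chosen group, so the probability is at most $1/2$. A constant number of repetitions distinguishes the two cases. By Lemma \ref{lem:disj}, the cost is at least $c\,s^{-(n-1)}-1$. This implies the stated bound when $C$ is large enough.
\end{proof}

For fixed $n\ge3$, Proposition \ref{prop:trap} matches this bound up to logarithmic factors.

\begin{rmk}\label{rmk:ring}
On a graph with an even number of agents, give $f_1$ to one half and $f_2$ to the other. The lower bound then applies to the total number of bits that cross the cut. For example, consider a method on an even ring that sends $b$ bits across each edge per iteration, such as DESC with a finite-length compressor. Under the conditions of Theorem \ref{thm:clarke}, it needs at least $(L/(C\eps))^{n-1}/(2b)$ iterations in the worst case, however much local work it does.
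\end{rmk}

\section{Lower Bound with Consensus Tolerance}\label{sec:tolerance}

The functions of Section \ref{sec:clarke} have features at an extremely small scale, and their spurious critical points are easy to find. A lower bound for $\ca D_{\eps,\rho}$ needs a different construction. We force the agents to follow a long chain of pointers. To keep the Lipschitz constant and the dimension small, the position in the chain is stored in a counter whose digits live at geometrically decreasing scales, in the spirit of the Klee--Minty cube \cite{km}.

\subsection{Certified chains}

\begin{defin}
A \emph{certified chain} of length $H$ over $[N]$ has a public starting point $j_0\in[N]$. For each stage $s\in[H]$, agent $1$ holds $A_s\subseteq[N]$ and agent $2$ holds $B_s\subseteq[N]$. One publicly specified agent, the \emph{owner} of $s$, also holds a map $\pi_s:[N]\to[N]$. It is promised that $j_s:=\pi_s(j_{s-1})$ is the only element of $A_s\cap B_s$.
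\end{defin}

The sets let the agents verify a guess for any $j_s$ cheaply. The following lemma, proved in the Appendix, shows that finding $j_H$ is still expensive.

\begin{lem}\label{lem:chain}
For every $H\ge12$, there are $N\le H^C$ and a choice of owners such that any protocol in which agent $1$ finds $j_H$ with probability at least $2/3$ has cost at least $cH-1$.
\end{lem}

\subsection{The local functions}

Fix integers $M,k\ge2$, and take a certified chain of length $H=M^{k-1}$. Extend it to length $M^k-1$ by repeating the last sets and using identity maps.

By Hoeffding's inequality for random sign vectors, there are unit vectors $w_1,\dots,w_N\in\R^q$, with $q=O(\log N)$, whose pairwise inner products are at most $1/8$. Define the $18$-Lipschitz functions
\[
\theta_i(u)=10\inner{w_i,u}-8\norm u\qquad(u\in\R^q).
\]
Since $\norm{w_i+w_j}\le3/2$ for $i\ne j$, they satisfy
\begin{equation}\label{eq:theta}
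\theta_i(u)\le2\norm u,\qquad\theta_i(u)+\theta_j(u)\le0\quad(i\ne j).
\end{equation}

The variable $p$ consists of blocks $p_{a,b}\in\R^q$, with $a\in[k]$ and $b\in[M-1]$. Blocks of \emph{level} $a$ have the scale $r_a=(10^4M)^{k+1-a}$. Write each stage $s\in\{0,\dots,M^k-1\}$ in base $M$, with digits $s_1,\dots,s_k$ and the most significant digit first. For $s\ge1$, let $a(s)$ be the position of the last nonzero digit. Stage $s$ is \emph{stored} in the block $p[s]:=p_{a(s),s_{a(s)}}$, whose scale is $r[s]:=r_{a(s)}$.

The digit at level $a$ is read by counting the leading blocks that are far from zero. To do this continuously, put
\[
\sigma_{a,b}=\big[10\norm{p_{a,b}}/r_a\big]_1^2,\qquad\sigma_{a,M}=0,\qquad
\vartheta_{a,b}=(1-\sigma_{a,b+1})\prod_{i=1}^b\sigma_{a,i}\quad(0\le b<M).
\]
Define the \emph{weights}
\[
\mu_s=\prod_{a=1}^k\vartheta_{a,s_a},\qquad
\lambda_s=\prod_{a<a(s)}\vartheta_{a,s_a},\qquad
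g_{s,i}=\big[4\theta_i(p[s])/r[s]\big]_0^1 .
\]
The last two formulas are for $s\ge1$. We set $g_{0,i}=1$ if $i=j_0$, and $g_{0,i}=0$ otherwise. The $\mu_s$ sum to one, and so do the $\lambda_s$ of the stages stored in any one block. By \eqref{eq:theta}, at most one $g_{s,i}$ is nonzero for each $s$.

For $s\ge1$, let
\[
P_s=\mu_{s-1}\sum_{i\in[N]}g_{s-1,i}\,\big[\theta_{\pi_s(i)}(p[s])\big]_{-1}^4 .
\]
The local functions are
\begin{align*}
f_1&=\sum_{a,b}\norm{p_{a,b}}+\sum_{s\ge1}\lambda_s\sum_{i\notin A_s}\big[\theta_i(p[s])\big]_2^{2r[s]}-\sum_{s\text{ owned by }1}P_s,\\
f_2&=-\sum_{s\ge1}\lambda_s\sum_{i\in B_s}\big[\theta_i(p[s])\big]_3^{r[s]}-\sum_{s\text{ owned by }2}P_s .
\end{align*}
Each is semialgebraic and depends only on its agent's input. We call the ramps indexed by $i\notin A_s$ \emph{ridges}, those indexed by $i\in B_s$ \emph{channels}, and those in $P_s$ \emph{pushes}. A ridge cancels the slope of the channel with the same index. When the counter shows $s-1$, a push leads the block $p[s]$ from the origin into the one open channel.

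By the \emph{direct part} of the gradient with respect to a block, we mean the part obtained by treating all weights as constants.

\begin{lem}\label{lem:weights}
Almost everywhere, the gradient of either local function with respect to any block differs from its direct part by at most $0.05$ in norm. Both functions are $40\sqrt{kM}$-Lipschitz, and their average has initial gap at most $Mr_1$.
\end{lem}

\begin{proof}
The block $p_{a,b}$ enters the weights through $\sigma_{a,b}$, which is $(10/r_a)$-Lipschitz, and through some of the $g_{s,i}$, which are $(72/r_a)$-Lipschitz.

Fix an agent. Its weighted ridges or channels on one block of level $a'$ depend on $\sigma_{a,b}$ only if $a'>a$. Their sum is then affine in $\sigma_{a,b}\in[0,1]$, with values in an interval of length $2r_{a'}$. The sum of its terms $P_s$ is also affine in $\sigma_{a,b}$, with values in $[0,5]$. For each $s$, at most one $g_{s,i}$ has nonzero gradient. So the difference has norm at most
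\[
\frac{10}{r_a}\Big(2M\sum_{a'>a}r_{a'}+5\Big)+\frac{5\cdot72}{r_a}\le0.05 .
\]
By \eqref{eq:theta}, the direct part has norm at most $1+18+18$. There are fewer than $kM$ blocks, which gives the Lipschitz bound. Finally, $f_1(0)+f_2(0)\le0$, and $f_1+f_2\ge-M\sum_ar_a-5\ge-2Mr_1$.
\end{proof}

\begin{prop}\label{prop:counter}
Let $\rho_0=10^{-4}$. If $\dist(0,D^{\rho_0}(p))<1/4$, then $\theta_{j_H}(p_{1,1})\ge r_1/2$.
\end{prop}

\begin{proof}
Let $\ca B=\B(p,2\rho_0)$. On this ball, each $\theta_i$ of each block stays within $0.004$ of its value at $p$.

\emph{Step 1: reading the counter.} We process the levels in order. Suppose that the digits of the levels before $a$ have been determined. Associate with the block $p_{a,b}$ the stage $s$ that has these digits, followed by $b$ and then by zeros. Call the block \emph{high} if $\theta_{j_s}(p_{a,b})\ge r_a/2$, and \emph{low} if $\norm{p_{a,b}}\le100$. By \eqref{eq:theta}, throughout $\ca B$ we have $\sigma_{a,b}=1$ for a high block and $\sigma_{a,b}=0$ for a low block. If every block of level $a$ is high or low, let its digit be the number of leading high blocks, and go to the next level.

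If this process ends with all $k$ digits equal to $M-1$, then $p_{1,1}$ is high. Its stage is $H$, so the conclusion holds. Otherwise, one of two cases occurs.

\begin{itemize}
\item[(I)] The process stops at a block that is neither high nor low. Let $s$ be its stage. Then $\norm{p[s]}>100$.
\item[(II)] All digits are determined, and they form a number $s-1<M^k-1$. Then the block $p[s]$ is low, and its associated stage is $s$. If $s>1$, the block $p[s-1]$ is high, and its associated stage is $s-1$. Hence $\mu_{s-1}=g_{s-1,j_{s-1}}=1$ on $\ca B$. The only push with nonzero weight is $[\theta_{j_s}(p[s])]_{-1}^4$, and it has weight one.
\end{itemize}

In either case, write $u=p[s]$, $r=r[s]$ and $j=j_s$. Then $\theta_j(u)<r/2$, and $\lambda_s=1$ on $\ca B$. So the ridges and channels on this block are exactly those of stage $s$.

\emph{Step 2: a common direction.} We find a unit vector $e$ in this block such that, for almost all $y,y'\in\ca B$, the direct parts of $\nabla f_1(y)$ and $\nabla f_2(y')$ have total inner product at least $0.7$ with $e$. Put $\tau=5$ in case (I) and $\tau=-1/2$ in case (II).

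Suppose first that $\theta_j(u)\ge\tau$, and take $e=-w_j$. By \eqref{eq:theta}, all ramps on this block with index $i\ne j$ and nonzero weight are constant on $\ca B$. There is no ridge with index $j$, because $j\in A_s$. The derivative of $-\theta_j$ along $e$ is at least $2$, so every remaining ramp contributes a nonnegative amount. If $\theta_j(u)\ge3.5$, the channel with index $j$ has slope one throughout $\ca B$. If not, we are in case (II), and the push has slope one throughout $\ca B$. The norm term contributes at least $-1$, so the total is at least $1$.

Suppose next that $\theta_j(u)<\tau$. Then $\norm u>100$ in case (I), and $\norm u\ge1/36$ in case (II). Take $e=u/\norm u$. For $\norm{u'-u}\le2\rho_0$, we have $\inner{u'/\norm{u'},e}\ge1-1.1\cdot10^{-4}$. So the norm term contributes at least $0.999$. Moreover, on $\ca B$ the derivative of $\theta_i$ along $e$ lies in
\[
[\alpha_i,\ \alpha_i+0.001],\qquad\text{where }\alpha_i=\theta_i(u)/\norm u .
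\]

Consider the ridges and channels with index $i\ne j$. By \eqref{eq:theta}, they have nonzero slope in $\ca B$ for at most one $i$, and then $\alpha_i>0$. If $i\in B_s$, then $i\notin A_s$. In that event, a nonzero slope of the channel at $y'$ implies that the ridge has slope one at $y$. So these terms contribute at least $-0.001$ in total.

It remains to consider the channel with index $j$ and the pushes. In case (II), the channel is constant on $\ca B$ and $\alpha_j<0$, so the contribution is at least $-0.001$. In case (I), each of these ramps that has nonzero slope has $\theta_i(u)<5$, and hence $\alpha_i<0.05$. Their total weight is at most three: one for the channel, and one for the pushes of each agent. They contribute at least $-0.16$. In both cases, the total exceeds $0.7$.

\emph{Step 3: conclusion.} By Lemma \ref{lem:weights}, $\inner{\nabla f_1(y)+\nabla f_2(y'),e}\ge1/2$ for almost all $y,y'\in\ca B$. Taking limits and convex hulls gives $\inner{v,e}\ge1/4$ for every $v\in D^{\rho_0}(p)$. This contradicts the hypothesis, so cases (I) and (II) cannot occur.
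\end{proof}

\subsection{Main result}

\begin{theo}\label{thm:tolerance}
For every $\eta\in(0,1)$, there is a constant $C_\eta$ with the following property. Let $d=2$ and $\kappa=\Delta/(\eps\rho)$, and suppose that
\[
\kappa\ge C_\eta,\qquad\Delta\ge C_\eta\eps\delta,\qquad n\ge C_\eta\log^2\kappa,\qquad L\ge C_\eta\eps\sqrt{\log\kappa}.
\]
Every randomized protocol that $\delta$-approaches $\ca D_{\eps,\rho}$ has cost at least $\kappa^{1-\eta}$, even if it only has to succeed on semialgebraic instances.
\end{theo}

\begin{proof}
Choose $M$ so that $\Lambda:=10^4M$ satisfies $M\ge\Lambda^{1-\eta/2}$. Let $k$ be the largest integer with $5\Lambda^{k+1}\le\kappa$. For large $C_\eta$, we have $k\ge2$ and $H=M^{k-1}\ge12$. Apply the construction to the chains of Lemma \ref{lem:chain}. It uses $k(M-1)q=O(k^2M\log M)$ coordinates, which is at most $n$ for large $C_\eta$. The functions ignore any further coordinates.

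With $\xi=10^4\rho$, put $\tilde f_i(p)=5\eps\xi f_i(p/\xi)$. By Lemma \ref{lem:weights}, these functions have Lipschitz constant at most $200\eps\sqrt{kM}\le L$. Their average has initial gap at most
\[
5\eps\xi Mr_1=5\eps\rho\Lambda^{k+1}\le\Delta .
\]
After division by $\xi$, every point of $\ca D_{\eps,\rho}$ satisfies the hypothesis of Proposition \ref{prop:counter}.

The maximality of $k$ gives $\xi r_1/100>20\Delta/(\eps\Lambda^2)\ge\delta$. So a successful output $\hat p$ satisfies
\[
\theta_{j_H}(\hat p_{1,1}/\xi)\ge r_1/2-18r_1/100>0 .
\]
By \eqref{eq:theta}, this identifies $j_H$. Lemma \ref{lem:chain} now bounds the cost from below by
\[
cM^{k-1}-1\ge c\Big(\frac{\kappa}{5\Lambda^3}\Big)^{1-\eta/2}-1\ge\kappa^{1-\eta},
\]
where the last inequality holds for large $C_\eta$.
\end{proof}

When $n$ and $L/\eps$ are polylogarithmic in $\kappa$, Proposition \ref{prop:prox} gives cost $\kappa^{1+o(1)}$ for two agents, so the exponent is sharp. Theorem \ref{thm:tolerance} extends to cuts of larger networks as in Remark \ref{rmk:ring}.

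\section{Concluding Remarks}

The two notions of critical point have very different communication costs. With a consensus tolerance $\rho$, polynomially many bits suffice, and a nearly linear dependence on $1/\rho$ is unavoidable in the range of Theorem \ref{thm:tolerance}. For Clarke-critical points, the cost is $(L/\eps)^{n-1}$ up to logarithmic factors, for fixed $n\ge3$ and in the range of Theorem \ref{thm:clarke}. Knowing an exact $D_f$-critical point does not reduce this worst-case cost.

These are uniform bounds over classes of instances. They do not decide whether a particular method converges to a Clarke-critical point on each fixed instance, which is the asymptotic form of the question in \cite{zxl}. We also leave open the planar case, where the tubes of Section \ref{sec:clarke} have no room to pass each other, and the exact logarithmic factors. Finally, the optimal joint dependence on $n$, $L/\eps$ and $\kappa$ for the target $\ca D_{\eps,\rho}$ is not determined here.

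\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:chain}}

The proof hides certificates at addresses that are hard to compute, as in the cheat sheets of \cite{abk}, and then applies Lemma \ref{lem:lift}.

\begin{proof}
\emph{A query problem.} Let $r\ge4$ be the largest integer with $3r2^{r-4}\le H$. Put $Q=2^{r-4}$ and $T=rQ$, so that $3T\le H\le8T$. Divide the steps $t\in[T]$ into $Q$ consecutive rounds of $r$ steps each.

Given bits $b_1,\dots,b_T$, define $v_0=0\in\{0,1\}^r$. If $t$ is the $i$-th step of its round, obtain $v_t$ from $v_{t-1}$ by adding $b_t$ modulo $2$ to coordinate $i$. The input of the partial function $\Phi$ consists of the bits $b_t$ and of further bits $z_{t,v}$, for $t\in[T]$ and $v\in\{0,1\}^r$. It is promised that $z_{t,v}=1$ exactly when $v=v_t$. The value of $\Phi$ is the first coordinate of $v_T$.

We claim that $\Phi$ has randomized query complexity at least $Q$. Let the $b_t$ be independent and uniform, and fix a deterministic algorithm that makes fewer than $Q$ queries. Run it against the following simulator. When a query concerns step $t$, the simulator reveals all the bits $b_{t'}$ in the round of $t$. It answers a query to $z_{t,v}$ truthfully if all earlier rounds have been revealed, and answers $0$ otherwise.

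The unrevealed rounds remain uniform given the simulated history. If an earlier round is unrevealed, then $v_t$ is uniform, so the answer $0$ is wrong with probability $2^{-r}$. At the end, some round is unrevealed, so the simulated output is correct with probability $1/2$. The true run therefore succeeds with probability at most $1/2+Q2^{-r}<2/3$. This proves the claim.

The function $\Phi$ has $\nu=T(1+2^r)$ variables. By Lemma \ref{lem:lift}, its two-party version costs $\Omega(Q\log\nu)=\Omega(H)$ bits.

\emph{A certified chain.} In the two-party version, let $(X_t,Y_t)$ encode $b_t$, and let $(X_{t,v},Y_{t,v})$ encode $z_{t,v}$. For $t\ge1$, define
\[
\ca A_t=\{(v,i):i=X_{t,v}\},\qquad\ca B_t=\{(v,i):Y_{t,v}(i)=1\}.
\]
By the promise, their only common element is $(v_t,X_{t,v_t})$. Let $j_0=(0,1)$ and $\ca A_0=\ca B_0=\{j_0\}$. Each step $t$ becomes three stages.
\begin{enumerate}
\item Agent $1$ maps $(v,i)$ to $(v,i,X_t)$. The sets are $\ca A_{t-1}\times\{X_t\}$ and $\ca B_{t-1}\times[m]$.
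\item Agent $2$ maps $(v,i,i')$ to $(v,i,i',Y_t(i'))$. The sets are $\ca A_{t-1}\times\{X_t\}\times\{0,1\}$ and $\ca B_{t-1}\times\{(i',Y_t(i')):i'\in[m]\}$.
\item Agent $1$ maps $(v,i,i',b)$ to $(v',X_{t,v'})$, where $v'$ is obtained from $v$ by performing step $t$ with the bit $b$. The sets are $\ca A_t$ and $\ca B_t$.
\end{enumerate}
At every stage, the two sets have exactly one common element, and it is the image of the preceding one. Each stage has at most $N=2^{r+1}m^2\le H^C$ possible states. We number them by elements of $[N]$ and extend the maps arbitrarily. Repeating the last sets with identity maps gives a certified chain of length $H$.

The agents build their parts of this chain without communication. The element $j_H$ determines $v_T$, and one more bit tells agent $2$ the value of $\Phi$. Hence finding $j_H$ costs at least $cH-1$ bits.
\end{proof}

\end{document}
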